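# Likelihood Learning of Attractive Markov Network Structures with Arbitrary Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Markov network is usually learned from the conditional distributions of single variables. Such methods lose information at hub nodes, and their general guarantees require a sample size exponential in the largest weighted degree. We determine when hubs are a real obstacle for attractive pairwise networks, that is, ferromagnetic Ising and Potts models without external fields. Let $\delta$ be the smallest probability that two of the $d$ variables disagree. For a fixed number of states, we prove that the smallest eigenvalue of the Fisher information is bounded below by a fixed polynomial in $\delta/d$, for every graph and all nonnegative weights. When the nonzero weights lie between two positive constants, the likelihood therefore identifies the graph from $\mathrm{poly}(d,1/\delta)$ observations, in polynomial time if the variables are binary. Conversely, order $1/\delta$ observations are needed to distinguish each such network from one that differs in a single edge. For binary networks with equal weights on power-law random graphs with exponent $\tau>2$, we also establish a sharp transition. The required sample size is $\Theta(\log d)$ above the critical temperature, which is finite only for $\tau>3$, and $\exp(\Theta(d^{1/(\tau-1)}))$ below it.

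## 1 Introduction

Markov networks describe the dependence structure of a multivariate system by an undirected graph. Their likelihood contains a normalizing constant that is hard to evaluate, so most structure learning methods work with the distribution of each variable given its neighbors. The marginal pseudo-likelihood (MPL) of Pensar et al. (2014) is a Bayesian method of this type. Its authors identify its main drawback as a loss of data efficiency relative to the true marginal likelihood, most visibly when the network contains hubs.

The theory has the same weakness. General polynomial-time algorithms for pairwise networks come with sample sizes exponential in the largest total weight at a node (Vuffray et al., 2016; Klivans and Meka, 2017). This dependence cannot be improved in the worst case (Santhanam and Wainwright, 2012). It is nevertheless far from the truth for many networks, as a star already shows. Worst-case bounds do not tell us which networks with hubs can be learned.

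Here we answer this question, up to polynomial factors, for attractive pairwise networks. One obstruction is evident: if two variables agree in every observation, the data say almost nothing about an edge between them. We prove that this is the only obstruction. If every pair disagrees with inverse polynomial probability, then a polynomial sample determines all the weights, and for binary variables they can be computed in polynomial time. Nothing is assumed about degrees, chordality, small separators or decay of correlations. We then apply the criterion to scale-free graphs and find that the hubs become an obstacle at the critical temperature.

Section 2 defines the models and Section 3 describes the learning problem. Section 4 states the main results and relates them to earlier work. Section 5 treats scale-free networks, and Section 6 concludes. The longer proofs are given in three appendices.

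## 2 Markov networks

Let $V=\{1,\ldots,d\}$ with $d\ge2$, and let each variable $X_u$ take values in $\{1,\ldots,r\}$ with $r\ge2$. For every pair of distinct nodes, define the feature $f_{uv}(x)=\mathbf I[x_u=x_v]$. We consider the log-linear models

$$
p_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_{u<v}\theta_{uv}f_{uv}(x)\Big).
$$

The network is *attractive* if $\theta_{uv}\ge0$ for all pairs. Its graph $G=(V,E)$ consists of the pairs with positive weight. Vectors and norms are indexed by unordered pairs. The central quantity of this article is the *minimum disagreement probability*

$$
\delta=\delta(\theta)=\min_{u\ne v}p_\theta(X_u\ne X_v).
$$

For $r=2$ we also code the variables as spins $\sigma_u\in\{-1,+1\}$. An edge of weight $\beta$ then has Ising coupling $\beta/2$, and we write $t=\tanh(\beta/2)$.

External fields that all favor the same state can be included by adding a node. A term $h_u\mathbf I[x_u=1]$ with $h_u\ge0$ becomes an edge from $u$ to a new node $0$. Appending $x_0=1$ to an observation and applying a uniformly random cyclic shift to all states gives an observation from the enlarged network. The minimum defining $\delta$ then also covers the probabilities of $X_u\ne1$.

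## 3 Structure learning

The data $\mathbf x=(\mathbf x_1,\ldots,\mathbf x_n)$ consist of $n$ independent complete observations from an unknown attractive network. The task is to recover $G$.

### 3.1 Hypothesis space

We allow every undirected graph on $V$. An arbitrarily weak edge cannot be detected, so statements about the graph assume that each nonzero weight is at least some $\alpha>0$. Statements about estimating the weights do not need this assumption.

### 3.2 Different approaches

Two binary examples with a fixed edge weight show why local approaches do not suffice.

First, take two adjacent hubs $u$ and $v$, each with $K$ leaves. The graph is a tree, and $\delta$ does not depend on $K$. Each hub agrees with the majority of its leaves except with probability $e^{-\Omega(K)}$. The expected curvature of the log-pseudo-likelihood in the direction $\theta_{uv}$ is

$$
\mathbb E\operatorname{Var}(f_{uv}\mid X_{V\setminus u})+\mathbb E\operatorname{Var}(f_{uv}\mid X_{V\setminus v}),
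$$

which is therefore exponentially small.

Second, join two hubs by $K$ disjoint paths of length $m$, where $Kt^m$ is of constant order. Again $\delta$ is bounded away from zero. Together the paths act like one edge of constant weight, and conditioning on a bounded number of nodes does not remove their effect. Independence tests of bounded order therefore report a dependence whether or not the hubs are adjacent.

The full likelihood handles both examples, because it can account for the part of a dependence that is carried by the rest of the network. The difficulty is to show that this remains stable when hubs are connected to other hubs in an arbitrary pattern.

## 4 Likelihood learning with hubs

### 4.1 Derivation

Put $s(\theta)=\mathbb E_\theta f(X)$ and $\hat s=n^{-1}\sum_k f(\mathbf x_k)$. The average log-likelihood is the concave function

$$
\ell(\vartheta)=\vartheta\cdot\hat s-\log Z(\vartheta).
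$$

We let $\hat\theta$ be any point of the box $[0,\log n]^{\binom d2}$ at which $\ell$ is within $1/n$ of its maximum over the box. This estimator has no tuning parameter and does not require knowledge of $\delta$.

Taylor's formula gives

$$
\ell(\theta+a)-\ell(\theta)=a\cdot(\hat s-s(\theta))-\int_0^1(1-z)\operatorname{Var}_{\theta+za}(a\cdot f)\,dz. \tag{1}
$$

The accuracy of $\hat\theta$ is thus governed by

$$
\lambda(\theta)=\min_{\|a\|_1=1}\operatorname{Var}_\theta(a\cdot f).
$$

The smallest eigenvalue of the Fisher information lies between $\lambda(\theta)$ and $\binom d2\lambda(\theta)$.

### 4.2 Properties

Our main result says that a linear combination of the features can be nearly constant only if a single feature is nearly constant.

**Theorem 1** *Every attractive network satisfies*

$$
\lambda_0:=\frac{\delta^8}{50\,r\,d^{14}}\ \le\ \lambda(\theta)\ \le\ \delta .
$$

**Proof** See Appendix A.

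Attractiveness is needed. In a binary triangle with a large negative weight on each edge, every pair disagrees with probability close to $2/3$, while the sum of the three features is almost constant.

A polynomial dependence on $d$ is also needed. Take an isolated node $u$ and a star with center $v$, $K=d-2$ leaves and a fixed edge weight. Then $\delta$ is constant, but $\sigma_u\big(\sigma_v-(tK)^{-1}\sum_{i\text{ leaf}}\sigma_i\big)$ has variance $(1-t^2)/(t^2K)$.

Theorem 1 yields the following guarantees.

**Theorem 2** *Let the data come from an attractive network. Let $0<\varepsilon\le1$ and $0<\gamma<1$, and suppose that*

$$
n\ge 72\,\lambda_0^{-2}\varepsilon^{-2}\log(d^2/\gamma).
$$

*With probability at least $1-\gamma$, the following statements hold.*

1. *$\|\hat\theta-\theta\|_1<\varepsilon$.*
2. *If every nonzero weight is at least $\alpha\ge2\varepsilon$, then $E$ is the set of pairs with $\hat\theta_{uv}>\alpha/2$.*
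3. *Suppose that the nonzero weights lie in $[\alpha,\beta]$, where $\varepsilon\le\alpha<\beta$. Give the edges of each candidate graph independent uniform priors on this interval. If also $n\lambda_0\varepsilon^2/12>1+d^2\log(1+\beta nd^2)$, then $G$ is the unique maximizer of the marginal likelihood over all graphs.*

**Proof** See Appendix B.

The converse holds at each individual network.

**Proposition 3** *Suppose that the nonzero weights of an attractive network lie in $[\alpha,\beta]$. There is another such network, whose graph differs in exactly one edge, with the following property. Any estimator that recovers the graph with probability at least $2/3$ under both networks requires $n\ge e^{-\beta}/(3\delta)$.*

**Proof** Let the pair $u,v$ attain $\delta$. Delete the edge between them if it is present, and otherwise add it with weight $\alpha$. The conditional distribution given $f_{uv}$ is unchanged, and the new disagreement probability $\delta'$ of this pair is at most $e^\beta\delta$. The total variation distance between the two networks is therefore $|\delta-\delta'|\le e^\beta\delta$. For $n$ observations it is at most $ne^\beta\delta$, and the estimator requires it to be at least $1/3$. ∎

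For fixed $r,\alpha,\beta$, a polynomial sample therefore suffices for a sequence of attractive networks and their single-edge modifications if and only if $1/\delta$ is polynomially bounded.

### 4.3 Computational complexity

**Proposition 4** *For $r=2$, an estimate $\hat\theta$ can be computed with probability at least $1-\gamma$ in time polynomial in $n$, $d$ and $\log(1/\gamma)$.*

**Proof** Jerrum and Sinclair (1993) give a fully polynomial randomized approximation scheme for the partition function of an Ising model with arbitrary nonnegative couplings and no field. If $\mathbf e_{uv}$ is a coordinate vector, then

$$
Z(\vartheta+\mathbf e_{uv})/Z(\vartheta)=1+(e-1)s_{uv}(\vartheta).
$$

At any point of the box, the gradient $\hat s-s(\vartheta)$ can thus be estimated with Euclidean error $\eta$ in time polynomial in $n$, $d$ and $1/\eta$. We clip the estimated entries to $[-1,1]$, so that the estimate has norm at most $d$.

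The box has diameter at most $D=d\log n$. After $M$ steps of projected gradient ascent with step size $D/(d\sqrt M)$, the average iterate is within $Dd/\sqrt M+D\eta$ of the maximum value. Take $M=\lceil(2nDd)^2\rceil$ and $\eta=1/(2nD)$, and let each gradient estimate fail with probability at most $\gamma/M$. ∎

### 4.4 Related work

Bresler (2015) showed that bounded-degree Ising models can be learned in nearly quadratic time without correlation decay. Vuffray et al. (2016) and Klivans and Meka (2017) obtained sample sizes singly exponential in the width $\Lambda=\max_u\sum_v|\theta_{uv}|$, or in its degree-based upper bound. Since $\delta\ge e^{-\Lambda}/r$, Theorem 2 is polynomial for every attractive network with fixed $r$ for which those bounds are polynomial. It also covers networks of linear width. For bounded width, the earlier results have a much better dependence on $d$.

Other guarantees without a width bound concern trees (Chow and Liu, 1968), distributions satisfying functional inequalities (Koehler et al., 2023), or spin glasses with random couplings (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2025). Tan et al. (2014) propose penalties designed for hubs. We know of no earlier polynomial guarantee that covers all ferromagnets with $\delta\ge d^{-O(1)}$.

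The closest qualitative result is due to Lauritzen et al. (2021). They characterize the existence of the maximum likelihood estimate in totally positive binary models through disagreements of pairs in the sample. Theorems 1 and 2 show that pairwise disagreement also controls accuracy. Kelner et al. (2020) remove condition number assumptions for attractive Gaussian models, where marginalization preserves the model class. That property fails for the discrete models considered here. The use of highly correlated pairs for lower bounds, as in Proposition 3, goes back to Santhanam and Wainwright (2012) and Shanmugam et al. (2014).

The proof of Theorem 1 uses a conditional correlation inequality of van den Berg et al. (2006). Lemma 6 below is the random-cluster form of an observation made for percolation by Kozma and Nitzan (2024). The new steps are the isolation bounds in Lemmas 7 and 8 and the elimination argument built on them. The isolation bounds were suggested by the behavior of leaves in the cut trees of Gomory and Hu (1961).

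## 5 Scale-free networks

We now consider a standard random graph with hubs (Chung and Lu, 2002). Fix $\tau>2$ and $w_0>0$, and put

$$
\kappa=\frac1{\tau-1},\qquad w_i=w_0(d/i)^\kappa,\qquad W=\sum_{i=1}^d w_i .
$$

Each pair $\{i,j\}$ is an edge independently with probability $\min(1,w_iw_j/W)$. The degrees have a power-law tail with exponent $\tau$. The branching factor is

$$
\nu=\lim_{d\to\infty}\frac1W\sum_{i=1}^d w_i^2,
$$

which equals $w_0(\tau-2)/(\tau-3)$ for $\tau>3$ and is infinite otherwise.

The variables are binary, and every edge has the fixed weight $\beta>0$. The equation $\nu t=1$ defines the critical temperature (Dommers et al., 2014). Probabilities in the next theorem refer to both the graph and the data.

**Theorem 5** *There are constants $c,C>0$, depending only on $\tau,w_0,\beta$, for which the following statements hold as $d\to\infty$. The estimators may depend on these three parameters.*

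1. *Let $\nu t<1$. A polynomial-time estimator recovers $G$ from $C\log d$ observations with probability tending to one. With $n\le c\log d$, the success probability of every estimator tends to zero.*
2. *Let $\nu t>1$. The graph can be recovered from $\exp(Cd^\kappa)$ observations with probability tending to one. With $n\le\exp(cd^\kappa)$, the success probability of every estimator tends to zero.*

**Proof** See Appendix C.

The width is of order $d^\kappa$ in both regimes, so width-based bounds do not detect this transition. The quantity $\delta$ does: it is bounded away from zero in the first regime and equals $\exp(-\Theta(d^\kappa))$ in the second.

The estimator in the first part is a local test of the kind studied by Anandkumar et al. (2012). Our analysis keeps the weight fixed while the degrees grow polynomially, and it covers the whole regime $\nu t<1$. Bento and Montanari (2009) related the failure of particular algorithms to the phase transition. The second part shows that on these graphs the failure extends to every method.

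## 6 Conclusions

For attractive pairwise networks with weights between fixed positive bounds, the minimum disagreement probability determines the sample size for structure learning up to polynomial factors. Hubs matter at this scale only if they force two variables to agree almost always. For binary variables, the resulting guarantee is attained in polynomial time on arbitrary non-chordal graphs.

The exponents in Theorem 1 are large, and we have not tried to optimize them. We have not proved a polynomial running time for $r\ge3$, and Theorem 5 leaves out the critical case $\nu t=1$. It is also open whether $\mathrm{poly}(1/\delta)\log d$ observations always suffice for graph recovery when the nonzero weights are bounded away from zero.

## Appendix A.

This appendix proves Theorem 1. The upper bound follows from $\operatorname{Var}(f_{uv})\le p_\theta(X_u\ne X_v)$. For the lower bound we use the random-cluster representation.

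**The random-cluster measure.** For a set $\omega$ of pairs, called open edges, let

$$
\phi(\omega)\propto r^{k(\omega)}\prod_{\{u,v\}\in\omega}(e^{\theta_{uv}}-1),
$$

where $k(\omega)$ is the number of connected components, or clusters, of $(V,\omega)$. Write $C_u$ for the set of nodes in the cluster of $u$. Write $A\nleftrightarrow B$ if no open path joins $A$ to $B$. Let $\phi_U$ be the corresponding measure on the subgraph induced by $U$. We use the following standard facts (Grimmett, 2006, Chapters 1 and 3).

- **(F1)** Giving the clusters independent uniform states produces the distribution $p_\theta$. In particular, $\phi(u\nleftrightarrow v)\ge\delta$ for $u\neq v$.
- **(F2)** Decreasing events are positively correlated under $\phi$.
- **(F3)** Lowering weights increases the probability of every decreasing event.
- **(F4)** Given $C_u=K$, the configuration on $V\setminus K$ has distribution $\phi_{V\setminus K}$.

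We also use Theorem 2.1 of van den Berg et al. (2006), which holds for random-cluster measures with cluster weight at least one. For a node set $A$, let $\mathcal E_A$ be the set of edges on open paths starting in $A$.

- **(F5)** Let $A$ and $B$ be disjoint. Given $A\nleftrightarrow B$, any two functions of $(\mathcal E_A,\mathcal E_B)$ that are increasing in $\mathcal E_A$ and decreasing in $\mathcal E_B$ are positively correlated.

For $u\in T\subseteq V$ and $x\in V$, define

$$
g_T(u)=\phi(u\nleftrightarrow T\setminus u),\qquad q_T(u,x)=\phi(x\in C_u\mid u\nleftrightarrow T\setminus u).
$$

Thus $g_T(u)$ is the probability that $u$ is isolated from the other nodes of $T$. Its cluster may still contain many nodes outside $T$.

**Lemma 6** *For every nonempty $T$ and every node $x$, we have $\sum_{u\in T}q_T(u,x)\le1$. The same holds for each measure $\phi_U$.*

**Proof** The case $|T|=1$ is trivial. Otherwise, let $\mathcal D$ be the event that all nodes of $T$ lie in different clusters. Apply (F5) with $A=\{u\}$ and $B=T\setminus u$. The event $x\in C_u$ is increasing in $\mathcal E_A$, and the event that the nodes of $B$ lie in different clusters is decreasing in $\mathcal E_B$. Hence

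$$
q_T(u,x)\le\phi(x\in C_u\mid\mathcal D).
$$

On $\mathcal D$, the events $x\in C_u$ for $u\in T$ are disjoint. ∎

The next lemma passes from the separation of pairs to the isolation of a single node.

**Lemma 7** *For every nonempty $T$, we have $\sum_{u\in T}g_T(u)\ge\delta^2$.*

**Proof** Let $u,v\in T$ be distinct and put $R=T\setminus\{u,v\}$. Then

$$
\begin{aligned}
g_{T\setminus v}(u)-g_T(u)&=\phi(u\nleftrightarrow R,\ u\leftrightarrow v)\\
&\le\phi(u\nleftrightarrow R,\ v\nleftrightarrow R)\\
&\le\phi(u\nleftrightarrow R,\ v\nleftrightarrow R\mid u\nleftrightarrow v)\\
&\le\phi(u\nleftrightarrow R\mid u\nleftrightarrow v)\,\phi(v\nleftrightarrow R\mid u\nleftrightarrow v)\\
&\le g_T(u)g_T(v)/\delta^2 .
\end{aligned}
$$

The third line uses (F2). The fourth uses (F5), by which $u\leftrightarrow R$ and $v\nleftrightarrow R$ are positively correlated given $u\nleftrightarrow v$.

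Put $N(T)=\sum_{u\in T}g_T(u)$. Summing over $u\in T\setminus v$ gives

$$
N(T\setminus v)\le N(T)-g_T(v)+g_T(v)N(T)/\delta^2 .
$$

If $N(T)<\delta^2$, it follows that $N(T\setminus v)\le N(T)<\delta^2$. Repeating this leads to a one-element set with $N<\delta^2$. Such a set has $N=1$, which is a contradiction. ∎

**Lemma 8** *Put $\pi=\delta^4/(e^2d)$. In every nonempty $T$, more than half of the nodes satisfy $g_T(u)\ge\pi$.*

**Proof** Let $m=|T|$. By applying Lemma 7 repeatedly, starting with the last position, order $T$ as $u_1,\ldots,u_m$ so that

$$
g_{U_i}(u_i)\ge\delta^2/d,\qquad U_i=\{u_1,\ldots,u_i\}.
$$

For $i<j$, put $q_{ij}=q_{U_{j-1}}(u_i,u_j)$. The chain rule gives

$$
g_T(u_i)=g_{U_i}(u_i)\,e^{-L_i},\qquad L_i=-\sum_{j>i}\log(1-q_{ij}).
$$

By (F2), $1-q_{ij}\ge\delta$. For $0\le q\le1-\delta$, convexity and the inequality $\log(1/\delta)\le(1-\delta)/\delta$ give

$$
-\log(1-q)\le q\,\frac{\log(1/\delta)}{1-\delta}\le q\log(e/\delta).
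$$

Lemma 6 gives $\sum_{i<j}q_{ij}\le1$ for each $j$, so $\sum_iL_i\le(m-1)\log(e/\delta)$. More than half of the indices therefore have $L_i\le2\log(e/\delta)$. For these, $g_T(u_i)\ge\pi$. ∎

**Proof of Theorem 1** Regard $a$ as a symmetric matrix with zero diagonal. For disjoint node sets put $a(K,K')=\sum_{x\in K,y\in K'}a_{xy}$, and define

$$
\zeta^2=\mathbb E_\phi\sum_{\{C,C'\}}a(C,C')^2,
$$

where the sum is over unordered pairs of distinct clusters. Given $\omega$, the indicators that two clusters receive the same state are pairwise independent, each with variance $(r-1)/r^2$. By (F1) and the law of total variance,

$$
\operatorname{Var}_\theta(a\cdot f)\ge\zeta^2/(2r). \tag{2}
$$

It remains to bound $\|a\|_1$ in terms of $\zeta$.

*Levels.* Put $T_1=V$ and, as long as $T_l$ is nonempty,

$$
B_l=\{u\in T_l:g_{T_l}(u)\ge\pi\},\qquad T_{l+1}=T_l\setminus B_l .
$$

By Lemma 8, this partitions $V$ into levels $B_1,\ldots,B_k$ with $2^k\le2d$. Write

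$$
A_{lm}=\sum_{u\in B_l,\,v\in B_m}|a_{uv}| .
$$

*Isolating one coefficient.* Let $l\le m$, and let $u\in B_l$ and $v\in B_m$ be distinct. Draw $K_u$ from the distribution of $C_u$ given $u\nleftrightarrow T_l\setminus u$. Then $K_u\cap T_l=\{u\}$, so $v\notin K_u$. Next, draw $K_{uv}$ from the distribution of $C_v$ under $\phi_{V\setminus K_u}$ given $v\nleftrightarrow T_m\setminus\{u,v\}$.

The first conditioning event has probability at least $\pi$. By (F3), the second has probability at least $g_{T_m}(v)\ge\pi$, whatever $K_u$ is. By (F4), the distribution of $(K_u,K_{uv})$ thus has density at most $\pi^{-2}$ with respect to that of $(C_u,C_v)$ under $\phi$. It is supported on pairs of disjoint sets. Therefore

$$
\mathbb E\,|a(K_u,K_{uv})|\le\big(\mathbb E\,a(K_u,K_{uv})^2\big)^{1/2}\le\zeta/\pi .
$$

Separating the term $a_{uv}$ gives

$$
|a_{uv}|\le\frac\zeta\pi+\sum_{(x,y)\ne(u,v)}|a_{xy}|\,\mathbb P(x\in K_u,\ y\in K_{uv}). \tag{3}
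$$

Every node of $K_u$ other than $u$ has level below $l$. Every node of $K_{uv}$ other than $v$ has level below $m$. Hence only pairs $(x,y)$ with levels $(l',m')\prec(l,m)$ contribute to (3), where $\prec$ means $l'\le l$, $m'\le m$ and $(l',m')\ne(l,m)$.

*Summing over two levels.* Fix $x$ and $y$. Given $K_u$, apply Lemma 6 to $\phi_{V\setminus K_u}$ and the set $T_m\setminus u$. It gives

$$
\sum_{v\in B_m\setminus u}\mathbb P(y\in K_{uv}\mid K_u)\le1,
$$

where the sum is zero if $y\in K_u$. A second application, to $\phi$ and $T_l$, yields

$$
\sum_{u\in B_l}\sum_{v\in B_m\setminus u}\mathbb P(x\in K_u,\ y\in K_{uv})\le\sum_{u\in B_l}q_{T_l}(u,x)\le1 .
$$

Put $\eta=d^2\zeta/\pi$. Summing (3) over $u$ and $v$ now gives

$$
A_{lm}\le\eta+\sum_{(l',m')\prec(l,m)}A_{l'm'} . \tag{4}
$$

By the symmetry of $a$, this also holds for $l>m$. The factor $1/\pi$ appears only in the additive term, so it is not compounded from one level to the next.

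*Solving the recursion.* Let $S_{lm}=\sum_{l'\le l,\,m'\le m}A_{l'm'}$, with $S_{l0}=S_{0m}=0$. The sum in (4) equals $S_{lm}-A_{lm}$ and is at most $S_{l-1,m}+S_{l,m-1}$. Hence

$$
S_{lm}\le\eta+2(S_{l-1,m}+S_{l,m-1}).
$$

Induction on $l+m$ gives $S_{lm}\le\eta(4^{l+m-1}-1)/3$. Since $S_{kk}=2\|a\|_1$ and $2^k\le2d$,

$$
\|a\|_1\le\tfrac23d^4\eta=\tfrac23e^2d^7\delta^{-4}\zeta\le5d^7\delta^{-4}\zeta .
$$

Together with (2), this proves the theorem. ∎

## Appendix B.

This appendix proves Theorem 2. By Hoeffding's inequality and a union bound over the pairs,

$$
\|\hat s-s(\theta)\|_\infty\le\lambda_0\varepsilon/12
$$

with probability at least $1-\gamma$. We work on this event.

Let $\|a\|_1=\varepsilon\le1$. The function $a\cdot f$ has oscillation at most one, so $p_{\theta+za}\ge e^{-1}p_\theta$ for $0\le z\le1$. A variance is the least mean squared distance from a constant, and hence Theorem 1 gives

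$$
\operatorname{Var}_{\theta+za}(a\cdot f)\ge e^{-1}\operatorname{Var}_\theta(a\cdot f)\ge e^{-1}\lambda_0\varepsilon^2 .
$$

The integral in (1) is thus at least $\lambda_0\varepsilon^2/6$, while the linear term is at most $\lambda_0\varepsilon^2/12$. By concavity along rays from $\theta$,

$$
\ell(\vartheta)\le\ell(\theta)-\lambda_0\varepsilon^2/12\qquad\text{whenever }\|\vartheta-\theta\|_1\ge\varepsilon . \tag{5}
$$

The true parameter lies in the box defining $\hat\theta$. Indeed, if the edge $\{u,v\}$ is deleted, its endpoints agree with probability at least $1/r$ by (F1). With the edge, their odds of disagreement are therefore at most $(r-1)e^{-\theta_{uv}}$. This gives $\theta_{uv}\le\log(r/\delta)\le\log n$.

It follows that $\ell(\hat\theta)\ge\ell(\theta)-1/n$. Since $1/n<\lambda_0\varepsilon^2/12$, inequality (5) proves the first statement. The second is an immediate consequence.

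For the third statement, every parameter in the prior support of a wrong graph is at $\ell_1$-distance at least $\alpha\ge\varepsilon$ from $\theta$. By (5), the marginal likelihood of that graph is at most

$$
\exp\big(n\ell(\theta)-n\lambda_0\varepsilon^2/12\big).
$$

Under the prior of $G$, all weights are within $1/(nd^2)$ of their true values with probability at least $(1+\beta nd^2)^{-d^2}$. On this set $n\ell\ge n\ell(\theta)-1$, because the partial derivatives of $\ell$ lie in $[-1,1]$. The marginal likelihood of $G$ is thus at least

$$
\exp\big(n\ell(\theta)-1-d^2\log(1+\beta nd^2)\big),
$$

which exceeds the previous bound. ∎

## Appendix C.

This appendix proves Theorem 5. Constants may depend on $\tau,w_0,\beta$, and $d$ is taken sufficiently large. All paths are self-avoiding. We use three further facts about binary networks with edge weight $\beta$.

- **(F6)** $\mathbb E\,\sigma_u\sigma_v\le\sum_P t^{|P|}$, where the sum is over the paths from $u$ to $v$ and $|P|$ is the number of edges (Fisher, 1967).
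- **(F7)** The covariance of two spins is nonnegative under nonnegative external fields, and it does not increase when these fields are increased (Griffiths et al., 1970).
- **(F8)** The measure $\phi$ stochastically dominates independent percolation on $G$ with parameter $t$ (Grimmett, 2006, Chapter 3).

### C.1 The regime $\nu t<1$

Here $\tau>3$, so $b=1-2\kappa>0$.

**Lemma 9** *There is a constant $Q$ such that, for each fixed $\eta>0$, the following holds with probability tending to one. For every pair $u,v$, one can discard at most $Q$ paths between them so that the remaining paths satisfy $\sum_Pt^{|P|}\le\eta$.*

**Proof** Put $\nu_d=\sum_iw_i^2/W$ and $\rho=w_1^2/W=O(d^{-b})$. The expected number of paths of length $m$ between two given nodes is at most $\rho\nu_d^{m-1}$.

Choose $L_0=\lceil c_0\log d\rceil$, with $c_0>0$ so small that $\sum_{m\le L_0}\nu_d^{m-1}\le d^{b/2}$. Choose $L_1=\lceil c_1\log d\rceil\ge L_0$, with $c_1$ so large that $d^2\sum_{m>L_1}\rho\nu_d^{m-1}t^m\to0$. By Markov's inequality, the total contribution of paths longer than $L_1$, over all pairs, tends to zero in probability. Call a path *short* if its length is at most $L_0$, and *medium* if its length lies in $(L_0,L_1]$.

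Fix $u,v$ and an integer $k$. Consider a sequence $P_1,\ldots,P_k$ of possible paths from $u$ to $v$, each of length at most $L_1$. Let $H_0$ consist of the two nodes, and put $H_i=H_{i-1}\cup P_i$. The new edges of $P_i$ split into $j_i$ *excursions*, that is, subpaths whose endpoints lie in $H_{i-1}$ and whose interior nodes do not. Put $j=\sum_ij_i$. We count the sequences with given $j_1,\ldots,j_k$ as follows.

- The endpoints of an excursion can be chosen in at most $(2kL_1)^2$ ways.
- Each $H_i$ has a cycle space of dimension at most $j$. Once the excursions of $P_i$ are fixed, its remaining edges form a subset of $H_{i-1}$ with prescribed degree parities. There are at most $2^j$ such subsets.
- The probability that $H_k\subseteq G$ is the product of the edge probabilities over the excursions. Summing over one excursion with fixed endpoints gives $O(d^{-b/2})$ in either of two cases: its length is at most $L_0$, or each of its edges carries an additional factor $t$.

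In either case, the total for given $j_1,\ldots,j_k$ is at most

$$
\big(2^k(2kL_1)^2\,O(d^{-b/2})\big)^j\le d^{-bj/3}. \tag{6}
$$

Let $Y_{uv}$ be the sum of $t^{|P|}$ over the medium paths from $u$ to $v$ in $G$. A medium path with no excursion carries a factor of at most $t^{L_0}$. By (6),

$$
\mathbb E\,Y_{uv}^k\le\Big(t^{L_0}+\sum_{j\ge1}d^{-bj/3}\Big)^k\le d^{-c_2k},
$$

where $c_2>0$ does not depend on $k$. Taking $k>3/c_2$ and a union bound shows that $\max_{u,v}Y_{uv}\to0$ in probability.

Finally, put $j_0=\lceil9/b\rceil$ and $Q=2^{j_0}$. Suppose that $u,v$ are joined by more than $Q$ short paths. A union built from at most $j_0$ excursions contains at most $Q$ paths from $u$ to $v$. We can therefore select short paths, each containing a new edge, until the number of excursions exceeds $j_0$. This takes $k\le j_0+1$ paths. By (6), the expected number of such sequences is at most

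$$
\sum_{k\le j_0+1}\ \sum_{j>j_0}j^kd^{-bj/3}=O(d^{-3}).
$$

With probability tending to one, every pair thus has at most $Q$ short paths. These are the paths that we discard. ∎

Work on the event of Lemma 9, with $\eta\le1/2$ to be chosen below. For a given pair, delete one edge from each discarded path. By (F6), the pair then disagrees with probability at least $1/4$. Restoring the edges shows that

$$
\delta\ge\delta_0:=e^{-\beta Q}/4 .
$$

By (F2), any set of at most $Q+2$ nodes lies in distinct clusters with probability at least $\delta_0^{(Q+2)^2}$. By (F1), each configuration of such a set has probability at least $p_0=(\delta_0/2)^{(Q+2)^2}$. Define

$$
D_{uv}=\min_{S\subseteq V\setminus\{u,v\},\ |S|\le Q}\operatorname{Cov}(\sigma_u,\sigma_v\mid\sigma_S\equiv+1).
$$

If $u,v$ are not adjacent, let $S$ contain one interior node of each discarded path. The conditioning produces nonnegative fields on $G-S$. By (F7) and (F6), $D_{uv}\le\eta$.

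If $u,v$ are adjacent, fix any $S$ and write $p_{++},p_{+-},p_{-+},p_{--}$ for the conditional probabilities of their spins. Without the edge their odds ratio is at least one, by (F7), and the edge multiplies it by $e^{2\beta}$. The conditional covariance is therefore

$$
4(p_{++}p_{--}-p_{+-}p_{-+})\ge D_0:=4(1-e^{-2\beta})p_0^2 .
$$

The constant $D_0$ does not depend on $\eta$, so we may take $\eta=\min(1/2,D_0/4)$. By Hoeffding's inequality, $C\log d$ observations estimate all marginals on at most $Q+2$ nodes to any fixed accuracy, with probability tending to one. The conditioning events have probability at least $p_0$, so all $D_{uv}$ can be estimated within $D_0/8$. Thresholding at $D_0/2$ recovers $G$ in time $O(d^{Q+2}\log d)$.

For the lower bound, every edge has prior probability at most $\rho=O(d^{-b})$, and $G$ has $\Omega(d)$ edges with probability tending to one. Each graph with that many edges has prior probability $\exp(-\Omega(d\log d))$. Given its internal randomness, an estimator has at most $2^{nd}$ possible outputs. Its success probability therefore tends to zero when $n\le c\log d$ with $c$ small.

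### C.2 The regime $\nu t>1$

We first show that

$$
\mathbb E_G\,p(X_1\ne X_2)\le\exp(-2cd^\kappa) \tag{7}
$$

for some $c>0$. By (F1) and (F8), it suffices to bound the probability that nodes $1$ and $2$ are disconnected after each edge of $G$ is retained independently with probability $t$.

Choose constants $K$ and $\varepsilon>0$ such that the set $U=\{i\ge3:w_i\le K\}$ satisfies $t\sum_{i\in U}w_i^2/W\ge1+3\varepsilon$. Since $w_1=o(d)$ and $W=\Theta(d)$, the probability of an edge meeting $U$ is never truncated at one.

Explore the retained graph from node $1$ within $U$, one generation at a time. Call the sum of the $w_i$ over a set its mass. Suppose that the mass discovered so far is at most $\xi d$, and that the current generation has mass $A$. Each undiscovered $i\in U$ joins the next generation independently, with probability at least

$$
1-e^{-tAw_i/W}\ge\frac{tAw_i}W\Big(1-\frac{K\xi d}W\Big).
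$$

The discovered nodes contribute at most $K\xi d$ to $\sum_{i\in U}w_i^2$. For a small constant $\xi>0$, the next generation thus has expected mass at least $(1+2\varepsilon)A$. Its summands are at most $K$, so by the Chernoff bound its mass is at least $(1+\varepsilon)A$ except with probability $e^{-\Omega(A)}$.

The exploration starts with $A=w_1$. Summing the failure probabilities shows that the discovered mass exceeds $\xi d$ except with probability $e^{-\Omega(w_1)}$. At least $\xi d/2$ of this mass lies in $U$. The edges at node $2$ have not been examined, and node $2$ misses the discovered part of $U$ with probability at most $\exp(-tw_2\xi d/(2W))$. This proves (7).

Let $I$ be the set of nodes $i>d/2$ that are adjacent to exactly one of the nodes $1$ and $2$. Its size is a sum of independent indicators with mean of order $d^\kappa$, so $|I|\to\infty$ in probability. Let $\bar G$ record $I$ and all of $G$, except which of the two hubs each node of $I$ is joined to. Given $\bar G$, these choices are independent, with odds tending uniformly to $w_1/w_2=2^\kappa<2$. No graph therefore has conditional probability above $(3/4)^{|I|}$.

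The distribution of $X$ given $X_1=X_2$ depends on $G$ only through $\bar G$. By (7), the data can be coupled with $n$ observations from this conditional distribution, with failure probability at most $n\exp(-2cd^\kappa)$. Every estimator thus succeeds with probability at most

$$
\mathbb E\,(3/4)^{|I|}+n\exp(-2cd^\kappa),
$$

which tends to zero for $n\le\exp(cd^\kappa)$.

For the upper bound, the Chernoff bound shows that all degrees are at most $2w_1$ with probability tending to one. On this event $\delta\ge e^{-2\beta w_1}/2$. Theorem 2, with $\alpha=\beta$, $\varepsilon=\min(1,\beta/2)$ and $\gamma=1/d$, then recovers $G$ from $\exp(Cd^\kappa)$ observations. ∎
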